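# Back to Kernels: A Converse to Micchelli's Theorem for Multivariate RBF Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Radial Basis Function (RBF) network centered at the data can be built from any radial function, while a kernel machine needs one that is positive definite, at least conditionally. We show that in dimension two and higher this freedom disappears once a fixed continuous function is required to work for all data. Our main result applies to any continuous symmetric kernel on a domain that no finite set disconnects. If, for a single $n\ge3$, all its $n\times n$ matrices at distinct points are nonsingular, then up to sign they are all positive definite or all have exactly one positive eigenvalue. For interpolation with side conditions, conditional definiteness is necessary, with no exceptions. We deduce an explicit list of the continuous radial functions on $\mathbb R^d$, $d\ge2$, that always interpolate: the classical sufficient conditions of Schoenberg and Micchelli are necessary. Finally, we characterize the continuous symmetric kernels on connected open subsets of $\mathbb R^d$, $d\ge 2$, for which the ridge-regularized RBF network is consistent for all compactly supported distributions with bounded labels.

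## 1 Introduction

Radial Basis Function (RBF) networks grew out of a problem in interpolation [4]. Given distinct points $x_1,\dots,x_n\in\mathbb R^d$ and labels $y_i$, one looks for a function $\sum_j w_jh(\|x-x_j\|)$ that takes the value $y_i$ at $x_i$. This is possible for all labels exactly when the matrix $[h(\|x_i-x_j\|)]$ is nonsingular. Two families of functions are known to guarantee this for all point sets: strictly positive definite functions, such as the Gaussian, and Micchelli's family [12], which contains the multiquadric. Both can also be used in kernel machines, the second after a change of sign and the addition of a bias. Describing all functions with this guarantee is a basic problem of the subject, recorded as unsolved in [7, Ch. 3].

A similar question arises in learning. Que and Belkin [16] studied RBF networks with centers at the data and a squared-norm penalty on the weights. They showed that such a network is a kernel machine with the data-dependent kernel $\frac1n\sum_iK(x,x_i)K(z,x_i)$. Their generalization analysis assumes that $K$ is positive definite. The algorithm does not need this, since the induced kernel is positive semidefinite for every $K$. Moreover, networks with freely chosen centers and widths are universal approximators under very weak conditions on $h$ [15]. One might therefore expect RBF networks to work with a much larger class of functions than kernel machines do.

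In this paper we show that, for centers at the data and guarantees that hold for all data, they do not. All kernels below are real, continuous and symmetric, and are fixed in advance. Our contributions are the following.

- We prove a structure theorem on any domain that cannot be disconnected by removing finitely many points. If interpolation is solvable on all sets of one size $n\ge3$, then up to sign the kernel matrices are positive definite or have exactly one positive eigenvalue. With $q\ge1$ side conditions and $n\ge q+2$, the kernel must be conditionally definite on these sets. No smoothness, decay or invariance is assumed.

- We list all radial functions that always interpolate on $\mathbb R^d$, $d\ge2$, and on spheres of dimension at least two.

- We show that a bias or a polynomial part with unconstrained weights gives nothing beyond the classical theory. On $\mathbb R^d$, $d\ge2$, a polynomial part of some fixed degree makes all data fittable if and only if $\pm h$ is strictly conditionally positive definite of some order.

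- We characterize the kernels for which the network of [16] is consistent for all compactly supported distributions with bounded labels, in dimension $d\ge2$. For every other kernel, some distribution and polynomial target defeat every choice of weights, however many unlabeled points are added as centers.

**Related Work.** Mairhuber [11] and Curtis [6] showed that no fixed space of continuous functions of dimension $n\ge2$ interpolates on all $n$-point subsets of a planar domain. This is the usual motivation for letting the basis depend on the data, and our Theorem 1 can be viewed as its counterpart for such bases. The sufficient conditions go back to Schoenberg [17, 18] and Micchelli [12]; see [7, 24] for accounts. Strict positive definiteness was characterized by Sun [23] for radial functions and by Chen, Menegatto and Sun [5] on spheres. The sufficiency halves of Theorems 1–3 are classical. Our contribution is necessity.

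Necessity is elementary in two situations, because the signature of a matrix cannot change while it stays nonsingular. If $h$ vanishes at infinity and $h(0)\ne0$, one can move the points far apart. If $d\ge n-1$, one can move them to a regular simplex. These arguments do not cover growing functions in a fixed dimension, bounded domains or general kernels, and we know of no earlier result that does.

Kernels with one positive eigenvalue belong to Krein's theory of indefinite inner products [20] and to hyperbolic geometry [14]. Our passage from that property to Micchelli's class is close in spirit to this theory, although we give a direct proof. On the statistical side, universal positive definite kernels were studied in [21, 13]. Coefficient regularization with indefinite kernels was analyzed in [22], and learning with general similarity functions in [1], under assumptions that tie the target to the kernel. Consistency with optimized centers and widths holds much more broadly [10] and is not our subject.

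Section 2 contains the structure theorem and the classification of radial functions. Section 3 treats polynomial parts, Section 4 treats learning, and Section 5 gives examples. All proofs are in the appendix.

## 2 RBF networks: interpolation analysis

Let $\mathcal X$ be an infinite Hausdorff space with the following property.

**(C)** $\mathcal X\setminus F$ is connected for every finite set $F$, including $F=\emptyset$.

Connected open subsets of $\mathbb R^d$, $d\ge2$, have this property, as do all connected manifolds of dimension at least two. Let $K:\mathcal X\times\mathcal X\to\mathbb R$ be continuous and symmetric. For a finite set $X$ we write $K[X]=[K(x,z)]_{x,z\in X}$.

**Side conditions.** Let $P$ be a space of continuous functions with basis $\pi_1,\dots,\pi_q$. The plain network corresponds to $q=0$. We look for an interpolant
$$f=\sum_{z\in X}w_zK(\cdot,z)+\pi,\qquad \pi\in P,\qquad \sum_{z\in X}w_z\pi_l(z)=0\quad(1\le l\le q).$$
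With $P[X]=[\pi_l(x)]_{x\in X,\,l\le q}$, the matrix of this linear system is
$$A(X)=\begin{pmatrix}K[X]&P[X]\\ P[X]^T&0\end{pmatrix}.$$
A set $X$ is *unisolvent* if no nonzero element of $P$ vanishes on it. If $X$ is not unisolvent, $A(X)$ is singular for every kernel. When $q=0$ every set is unisolvent. The property we study is

**(I$_n$)** $A(X)$ is nonsingular for every unisolvent set $X$ of $n$ points.

**Lorentzian matrices.** We call a symmetric matrix of size at least two *Lorentzian* if its diagonal is nonnegative, its other entries are positive, one eigenvalue is positive, and all other eigenvalues are negative. The distance matrices $[\|x_i-x_j\|]$ are the classical example [17].

**Theorem 1.** *Let $\mathcal X$ satisfy (C), and let $K$ be continuous and symmetric.*

*(a) Let $q=0$ and $n\ge3$. Then (I$_n$) holds if and only if there is a sign $s\in\{\pm1\}$ such that the matrices $sK[X]$, $2\le|X|\le n$, are all positive definite or are all Lorentzian.*

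*(b) Let $q\ge1$ and $n\ge q+2$. Then (I$_n$) holds if and only if there is a sign $s$ such that $s\,a^TK[X]a>0$ for every unisolvent $X$ with $|X|=n$ and every $a\neq0$ with $P[X]^Ta=0$.*

The hypothesis involves only one sample size. In particular, if a plain network has a singular set of some size $n_0\ge2$, it has singular sets of every larger size.

Recall that a kernel on $\mathbb R^d$ is *strictly conditionally positive definite of order $m$* if $\sum a_ia_jK(x_i,x_j)>0$ for distinct points $x_i$ and every $a\ne0$ that annihilates the polynomials of degree less than $m$. This is the standard hypothesis for interpolation with polynomial side conditions. Part (b) says that for $m\ge1$ and $d\ge2$ it is also necessary, up to sign.

The proof follows the pivots of Gaussian elimination as points are added. A change of sign between consecutive pivots produces a Schur complement that obeys a reversed Cauchy–Schwarz inequality, and by (C) such a kernel has constant sign. If the change occurs after at least one point has been eliminated, we can apply this to three nearby points in turn. The result is a continuous kernel with one sign on the diagonal and the opposite sign next to it, which is impossible. The only surviving change is between the first two pivots of a plain network, and it accounts for the multiquadric.

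### 2.1 Connection to Micchelli's theorem and the list of radial functions

Now let $K(x,z)=h(\|x-z\|)$ on $\mathbb R^d$ and $q=0$. Let $\sigma$ be the uniform probability measure on the unit sphere, and put $\Omega_d(t)=\int\cos(t\omega_1)\,d\sigma(\omega)$. Consider the two families
$$h(r)=\int_{[0,\infty)}\Omega_d(rt)\,d\nu(t),\tag{1}$$
where $\nu\ge0$ is finite and $\nu((0,\infty))>0$, and
$$h(r)=\alpha+\beta r^2+\int_{(0,\infty)}\bigl(1-\Omega_d(rt)\bigr)\,d\nu(t),\tag{2}$$
where $\alpha,\beta\ge0$, $\nu\ge0$, $\nu\ne0$ and $\int\min(1,t^2)\,d\nu<\infty$.

**Theorem 2.** *Let $d\ge2$ and let $h:[0,\infty)\to\mathbb R$ be continuous. The following are equivalent.*

1. *The matrix $[h(\|x_i-x_j\|)]$ is nonsingular for all $n\ge2$ and all distinct $x_1,\dots,x_n\in\mathbb R^d$.*
2. *The same holds for infinitely many $n$.*
3. *One of $\pm h$ has the form (1) or (2).*

Including the case $n=1$ adds only the requirement $\alpha>0$ in (2). There is an equally explicit answer for data normalized to a sphere. Let $G_j$ be the Gegenbauer polynomials of $S^{d-1}$, with $G_j(1)=1$.

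**Corollary 1.** *Let $d\ge3$ and let $k$ be continuous on $[-1,1]$. The matrix $[k(\langle x_i,x_j\rangle)]$ is nonsingular for all sets of at least two points of $S^{d-1}$ if and only if*
$$\pm k=c+\sum_{j\ge1}c_jG_j,$$
*where the $c_j$ are nonnegative, summable, and positive for infinitely many even and infinitely many odd $j$, and either $c\ge0$ or $c\le-\sum_{j\ge1}c_j$.*

## 3 RBF networks with a free polynomial part

In machine learning a bias or a linear term is usually added without any constraint on the weights:
$$f(x)=\sum_{j=1}^nw_jh(\|x-x_j\|)+\pi(x),\qquad w\in\mathbb R^n,\quad \deg\pi<m.\tag{3}$$
This network has more parameters than data points. A singular matrix no longer prevents it from fitting the data, so one could hope that new radial functions become usable.

**Theorem 3.** *Let $d\ge2$ and let $h$ be continuous. There is an $m$ for which the network (3) fits all labels on all finite subsets of $\mathbb R^d$ if and only if one of $\pm h$ is strictly conditionally positive definite of some order on $\mathbb R^d$.*

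We do not claim that the order equals $m$. The proof applies Theorem 1 to an antisymmetrized, non-radial kernel on a wedge, so the generality of that theorem is used even for this radial statement.

## 4 Ridge RBF networks

### 4.1 The algorithm

Let $\mathcal X\subseteq\mathbb R^d$ be open and connected, with $d\ge2$. Let $(x_i,y_i)$ be i.i.d., where $x_i$ has a distribution $p$ with compact support in $\mathcal X$ and $|y_i|\le M$. Put $g(x)=E(y\mid x)$, and let $\|\cdot\|_p$ be the norm of $L^2(p)$. The network of [16] is
$$f_{n,\lambda}=\frac1n\sum_{j=1}^nw_jK(\cdot,x_j),$$
where $w$ minimizes
$$\frac1n\sum_{i=1}^n\Bigl(\frac1n\sum_{j=1}^nw_jK(x_i,x_j)-y_i\Bigr)^2+\frac\lambda n\sum_{j=1}^nw_j^2 .$$
Its population counterpart involves the operator $Tv(x)=\int K(x,z)v(z)\,dp(z)$ and the quantity
$$\mathcal A(p,\lambda)=\min_{v\in L^2(p)}\ \|Tv-g\|_p^2+\lambda\|v\|_p^2 .$$

The estimation error can be controlled without definiteness. The next bound is of a known type [16, 22], and we include its proof for completeness.

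**Proposition 1.** *If $|K|\le\kappa$ on $\operatorname{supp}p\times\operatorname{supp}p$, then*
$$\bigl(E\|f_{n,\lambda}-g\|_p^2\bigr)^{1/2}\le\mathcal A(p,\lambda)^{1/2}+\frac{3\kappa^2M}{\lambda\sqrt n}+\frac{2\kappa M}{\sqrt{\lambda n}} .$$

### 4.2 Universal consistency

The obstruction lies in the approximation term. We call $K$ *admissible* if it has two properties.

- **(A1)** The span of $\{K(\cdot,z):z\in\mathcal X\}$ is dense in $C(S)$ for every compact $S\subset\mathcal X$.
- **(A2)** For some sign $s$ we have $sK(x,x)>0$ for all $x$, and the matrices $sK[X]$ are all positive semidefinite or all have exactly one positive eigenvalue.

Condition (A1) is universal approximation with free centers. Condition (A2) is the additional price of placing the centers at the data.

**Theorem 4.** *Let $K$ be continuous and symmetric on a connected open set $\mathcal X\subseteq\mathbb R^d$, $d\ge2$.*

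*(a) Suppose $K$ is admissible, $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. Then $E\|f_{n,\lambda_n}-g\|_p^2\to0$ for every compactly supported $p$ and bounded labels. For a fixed compact $S\subset\mathcal X$, a fixed continuous $g$ and a fixed $M$, the convergence is uniform over all $p$ on $S$.*

*(b) Suppose $K$ is not admissible. Then there are a compactly supported $p$ and a polynomial $g$ such that $\|f-g\|_p\ge1$ for every $f$ in the span of $\{K(\cdot,z):z\in\operatorname{supp}p\}$. Moreover, there is a compact $S\subset\mathcal X$ such that for every $n$ and $\lambda>0$ some smooth density $p'$ supported in $S$ gives $E\|f_{n,\lambda}-g\|_{p'}^2\ge1/2$, with noiseless labels $y_i=g(x_i)$.*

The first claim in (b) does not depend on the loss, the penalty or the number of unlabeled centers. The distribution in it may be discrete. The second claim shows that restricting to smooth densities does not restore a distribution-free guarantee for the ridge network.

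**Corollary 2.** *Let $K(x,z)=h(\|x-z\|)$ on $\mathbb R^d$, $d\ge2$, with $h$ continuous. If $K$ is admissible, then one of $\pm h$ has the form (1), or the form (2) with $\alpha>0$. Conversely, such a kernel is admissible whenever the support of $\nu$ has a finite accumulation point.*

## 5 Examples

**A flat-topped bump.** The function $h(r)=e^{-r^4}$ satisfies the universal approximation conditions of [15]. Its $2\times2$ matrices are positive definite. At three collinear points with small spacing $r$, the weights $(1,-2,1)$ give the value $6-8h(r)+2h(2r)=-24r^4+O(r^8)<0$. By Theorem 1, every planar disc contains singular sets of every size $n\ge3$.

**Generalized multiquadrics.** Let $h(r)=(1+r^2)^\gamma$. It is classical that interpolation always succeeds for $\gamma<1$, $\gamma\neq0$. For $\gamma>1$, the inequality $h(r)>h(0)>0$ rules out definiteness. The inequality (6) below, which a Lorentzian matrix on a square must satisfy, fails for large $r$. So the plane contains singular sets of every size $n\ge4$.

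**Dimension one is different.** On the line, $h(r)=e^{r^2}$ always interpolates. Its matrix is a diagonal rescaling of $[e^{-2x_ix_j}]$, and a nontrivial sum of $n$ real exponentials has at most $n-1$ real zeros. Now take $2l$ points symmetric about the origin. Even and odd coefficient vectors see the kernels $\cosh(2xz)$ and $-\sinh(2xz)$, which are semidefinite of opposite signs. Hence there are $l$ positive and $l$ negative eigenvalues, and Theorems 1 and 2 fail on $\mathbb R$. We do not classify the one-dimensional case.

## References

[1] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In *ICML*, 2006.

[2] C. Berg and G. Forst. *Potential Theory on Locally Compact Abelian Groups*. Springer, 1975.

[3] S. Bochner. Monotone Funktionen, Stieltjessche Integrale und harmonische Analyse. *Math. Ann.*, 108, 1933.

[4] D. S. Broomhead and D. Lowe. Multivariable functional interpolation and adaptive networks. *Complex Systems*, 2, 1988.

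[5] D. Chen, V. A. Menegatto, and X. Sun. A necessary and sufficient condition for strictly positive definite functions on spheres. *Proc. Amer. Math. Soc.*, 131, 2003.

[6] P. C. Curtis. $n$-parameter families and best approximation. *Pacific J. Math.*, 9, 1959.

[7] G. E. Fasshauer. *Meshfree Approximation Methods with MATLAB*. World Scientific, 2007.

[8] I. M. Gelfand and N. Ya. Vilenkin. *Generalized Functions*, Vol. 4. Academic Press, 1964.

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[10] A. Krzyżak, T. Linder, and G. Lugosi. Nonparametric estimation and classification using radial basis function nets and empirical risk minimization. *IEEE Trans. Neural Networks*, 7, 1996.

[11] J. C. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proc. Amer. Math. Soc.*, 7, 1956.

[12] C. A. Micchelli. Interpolation of scattered data: distance matrices and conditionally positive definite functions. *Constr. Approx.*, 2, 1986.

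[13] C. A. Micchelli, Y. Xu, and H. Zhang. Universal kernels. *J. Mach. Learn. Res.*, 7, 2006.

[14] N. Monod and P. Py. Self-representations of the Möbius group. *Ann. H. Lebesgue*, 2, 2019.

[15] J. Park and I. W. Sandberg. Universal approximation using radial-basis-function networks. *Neural Computation*, 3, 1991.

[16] Q. Que and M. Belkin. Back to the future: Radial basis function networks revisited. In *AISTATS*, 2016.

[17] I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Ann. of Math.*, 38, 1937.

[18] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.

[19] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 9, 1942.

[20] Z. Sasvári. *Positive Definite and Definitizable Functions*. Akademie Verlag, 1994.

[21] I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *J. Mach. Learn. Res.*, 2, 2001.

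[22] H. Sun and Q. Wu. Least square regression with indefinite kernels and coefficient regularization. *Appl. Comput. Harmon. Anal.*, 30, 2011.

[23] X. Sun. Conditionally positive definite functions and their application to multivariate interpolations. *J. Approx. Theory*, 74, 1993.

[24] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

By (C), $\mathcal X$ has no isolated points, so its nonempty open subsets are infinite. Put $D(X)=\det A(X)$, with $D(\emptyset)=1$ when $q=0$. This number does not depend on the order of the points.

If $D(Z)\ne0$, define the continuous symmetric kernel
$$K_Z(x,y)=K(x,y)-b(x)^TA(Z)^{-1}b(y),\qquad b(x)=\bigl((K(x,z))_{z\in Z},(\pi_l(x))_{l\le q}\bigr).$$
Let $X$ be the disjoint union of $Z$ and $Y$. We use the identities of Schur and Jacobi [9, Ch. 0]. If $D(Z)\ne0$, then
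$$D(X)=D(Z)\det K_Z[Y].\tag{4}$$
If $D(X)\neq0$ and $B_Y$ is the $Y\times Y$ block of $A(X)^{-1}$, then
$$\det B_Y=D(Z)/D(X),\qquad\text{and}\qquad B_Y=K_Z[Y]^{-1}\ \text{ when }D(Z)\ne0.\tag{5}$$

**Lemma 1.** *If $n\ge q+1$ and (I$_n$) holds, then $D$ has the same sign $\epsilon_n$ on all unisolvent sets of $n$ points.*

*Proof.* If $Y$ is unisolvent and $|Y|=n-1$, then $x\mapsto D(Y\cup\{x\})$ is continuous and nonzero on the connected set $\mathcal X\setminus Y$. So it has constant sign.

Call a unisolvent set of $q$ points a basis. Every unisolvent set contains one. Exchanging one point at a time shows that all $n$-point sets containing a given basis have the same sign. By the Steinitz exchange lemma, any two bases are joined by a chain of bases in which neighbors differ in one point. Two such neighbors lie in a common $n$-point set, because $n\ge q+1$. □

**Lemma 2.** *Let $L$ be a continuous symmetric kernel on a space satisfying (C), with $L(x,y)^2>L(x,x)L(y,y)$ for all $x\ne y$. Then there is a sign $s$ such that $sL(x,x)\ge0$ for all $x$ and $sL(x,y)>0$ for all $x\neq y$.*

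*Proof.* Let $N=\{x:L(x,x)=0\}$. If $N$ is empty, the diagonal has constant sign, which we may take to be positive.

Suppose $N$ is nonempty. For $x\in N$, the function $L(x,\cdot)$ has no zero outside $x$, so it has constant sign there. By symmetry this sign is the same for all $x\in N$, and we may take it to be positive. We claim that the diagonal is then nonnegative.

Otherwise fix $y$ with $L(y,y)<0$ and consider the open set
$$V=\{x:L(x,x)<0,\ L(x,y)<0\},$$
which contains $y$. Let $x$ lie in its closure. Then $L(x,y)\le0$, so $x\notin N$, and therefore $L(x,x)<0$. Now $L(x,y)^2\ge L(x,x)L(y,y)>0$, so $x\in V$. Thus $V$ is open, closed, nonempty and disjoint from $N$, contradicting connectedness.

In both cases the diagonal is nonnegative. If $L(y,y)>0$, then $L(\cdot,y)$ has no zeros, so it is positive. The points $y\in N$ were handled above. □

The next lemma is the main step.

**Lemma 3.** *If $n\ge\max(3,q+2)$ and (I$_n$) holds, then $\epsilon_nD(Z)\ge0$ for every set $Z$ of $n-2$ points.*

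*Proof.* Suppose $\epsilon_nD(Z)<0$. Since $n\ge3$, we can pick $z\in Z$. Put $W=Z\setminus\{z\}$. Choose an open neighborhood $U$ of $z$, disjoint from $W$, such that $\epsilon_nD(W\cup\{u\})<0$ for all $u\in U$. In particular these sets are unisolvent.

By (4), the kernel $L_u=K_{W\cup\{u\}}$ has negative $2\times2$ determinants on $\mathcal X\setminus(W\cup\{u\})$. Lemma 2 assigns it a sign $s(u)$. For two fixed distinct points $x,y\notin Z$, the value $L_u(x,y)$ is continuous in $u$ near $z$. After shrinking $U$ we may therefore assume that $s(u)=s$ is constant.

Take any distinct $x_1,x_2,x_3\in U$ and put $X=W\cup\{x_1,x_2,x_3\}$. Let $R$ be $-s$ times the $3\times3$ block of $A(X)^{-1}$ indexed by these three points. For $\{i,j,l\}=\{1,2,3\}$, identity (5) shows that the $\{i,j\}$ block of $R$ is the inverse of $-sL_{x_l}[\{x_i,x_j\}]$. The latter matrix has nonpositive diagonal, negative off-diagonal entries and negative determinant. Hence
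$$R_{ii}\ge0,\qquad R_{ij}<0,\qquad R_{ii}R_{jj}-R_{ij}^2<0.$$
The cofactors of $R$ therefore satisfy
$$C_{ll}=R_{ii}R_{jj}-R_{ij}^2<0,\qquad C_{ij}=R_{il}R_{jl}-R_{ij}R_{ll}>0.$$
It follows that $\det R=R_{11}C_{11}+R_{12}C_{12}+R_{13}C_{13}<0$. So $R^{-1}$ has positive diagonal and negative off-diagonal entries.

By (5), $D(W)\ne0$ and $R^{-1}=-sK_W[\{x_1,x_2,x_3\}]$. We conclude that
$$sK_W(x_1,x_1)<0<sK_W(x_1,x_2)\qquad\text{for all distinct }x_1,x_2\in U.$$
This contradicts the continuity of $K_W$, since $x_1$ is not isolated. □

**Lemma 4.** *If $n\ge\max(3,q+2)$, then (I$_n$) implies (I$_{n-1}$).*

*Proof.* Suppose $Y$ is unisolvent, $|Y|=n-1$ and $D(Y)=0$. Fix $x\notin Y$. Adding one row and column to $A(Y)$ gives the nonsingular matrix $A(Y\cup\{x\})$, so the null space of $A(Y)$ is one-dimensional. Let $v$ span it. By unisolvence, $v_y\ne0$ for some $y\in Y$.

The adjugate of the symmetric matrix $A(Y)$ is $c\,vv^T$ with $c\ne0$. So $Z=Y\setminus\{y\}$ has $D(Z)=cv_y^2\ne0$. By (4), $K_Z(y,y)=0$, and then
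$$D(Y\cup\{x\})=-D(Z)K_Z(x,y)^2 .$$
Thus $\epsilon_nD(Z)<0$, contradicting Lemma 3. □

We can now prove the theorem. The "if" part of (a) is immediate. For the "if" part of (b), a null vector $(a,c)$ of $A(X)$ satisfies $P[X]^Ta=0$ and $a^TK[X]a=0$. So $a=0$, and then $c=0$ by unisolvence.

*Necessity in (a).* Lemma 4 gives (I$_j$) for $2\le j\le n$. Lemma 3 gives $\epsilon_j=\epsilon_{j-2}$ for $4\le j\le n$, and $\epsilon_3K(x,x)\ge0$. Replacing $K$ by $-K$ if necessary, assume $\epsilon_3=1$. Then the diagonal is nonnegative.

If $\epsilon_2=1$, the diagonal cannot vanish and all principal minors are positive. The matrices are positive definite.

If $\epsilon_2=-1$, then $\epsilon_j=(-1)^{j-1}$. A $2\times2$ block has one eigenvalue of each sign, and every further point contributes a negative pivot. So there is exactly one positive eigenvalue and the others are negative. By Lemma 2 the off-diagonal entries have one sign. If it were negative, the diagonal would vanish and the $3\times3$ determinants would be negative, contrary to $\epsilon_3=1$. Hence the matrices are Lorentzian.

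The sign and the alternative are determined by $\epsilon_2$ and $\epsilon_3$, so they do not depend on $n$.

*Necessity in (b).* For a basis $\Xi$ we have $D(\Xi)=(-1)^q(\det P[\Xi])^2$, so put $\epsilon_q=(-1)^q$. Lemmas 3 and 4 give $\epsilon_j=\epsilon_{j-2}$ for $q+2\le j\le n$. Thus $s=\epsilon_j\epsilon_{j-1}$ is the same for all $q+1\le j\le n$.

Let $X$ be a unisolvent set of $n$ points, $\Xi\subset X$ a basis, and $Y=X\setminus\Xi$. By (4), the principal minors of order $i$ of $K_\Xi[Y]$ have sign $s^i$. So $sK_\Xi[Y]$ is positive definite.

A vector $a$ with $P[X]^Ta=0$ is determined by its restriction $a_Y$, through
$$(a_\Xi,c)=-A(\Xi)^{-1}\sum_{y\in Y}a_yb(y).$$
Evaluating the quadratic form of $A(X)$ at $(a,c)$ gives $a^TK[X]a=a_Y^TK_\Xi[Y]a_Y$, and the claim follows. □

### A.2 Proof of Theorem 2 and Corollary 1

We use two classical representations for a continuous radial kernel on $\mathbb R^d$.

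- If all $K[X]$ are positive semidefinite, then $h$ is given by the integral in (1) for some finite $\nu\ge0$ [3, 18].
- If $a^TK[X]a\le0$ whenever $\sum a_i=0$, then $h$ is given by (2) with $\alpha=h(0)$, $\beta\ge0$, and a possibly zero $\nu\ge0$ with $\int\min(1,t^2)\,d\nu<\infty$. This is the Lévy–Khintchine formula [2], averaged over rotations.

Write $\hat a(\omega)=\sum_ja_je^{i\langle\omega,x_j\rangle}$. The next fact is known [23], and we include a short proof.

**Lemma 5.** *If $d\ge2$, the $x_j$ are distinct and $a\ne0$, then $\hat a$ does not vanish identically on any sphere $\|\omega\|=t>0$.*

*Proof.* Discard zero coefficients. We may assume that at least two remain. Choose a plane through the origin on which the $x_j$ have distinct projections $z_j$, and identify it with $\mathbb C$. If $\hat a$ vanishes on the sphere, then
$$\sum_ja_j\exp\bigl(\tfrac{it}2(\bar z_j\zeta+z_j/\zeta)\bigr)=0$$
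for $|\zeta|=1$, and by analyticity for all $\zeta\ne0$. Let $z_1$ have the largest modulus, and take $\zeta=-i\tau z_1$ with $\tau\to\infty$. Since $\operatorname{Re}(\bar z_jz_1)<|z_1|^2$ for $j\ne1$, the first term dominates all the others. This is a contradiction. □

*(3 ⇒ 1).* For (1) and $a\ne0$, Lemma 5 gives
$$a^TK[X]a=\iint|\hat a(t\omega)|^2\,d\sigma(\omega)\,d\nu(t)>0.$$
For (2) and $a\ne0$ with $\sum a_j=0$, it gives
$$a^TK[X]a=-2\beta\Bigl\|\sum_ja_jx_j\Bigr\|^2-\iint|\hat a(t\omega)|^2\,d\sigma(\omega)\,d\nu(t)<0.$$
So $n-1$ eigenvalues are negative. The trace is nonnegative, so the last one is positive. This is the argument of [17, 12].

*(1 ⇔ 2).* This follows from Lemma 4.

*(1 ⇒ 3).* Apply Theorem 1(a) and change the sign of $h$ if necessary. In the positive definite case we obtain (1), and $\nu((0,\infty))>0$ because $h$ is not constant.

Suppose all the matrices are Lorentzian, so that $h\ge0$ and $h(r)>0$ for $r>0$. At the vertices of a square of side $r$, the vector $(1,1,1,1)$ carries the positive eigenvalue. The eigenvalue of $(1,-1,1,-1)$ is therefore negative:
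$$h(0)+h(\sqrt2\,r)<2h(r).\tag{6}$$
Iterating this gives $h(r)\le C(1+r^2)$.

Next we observe that
$$\text{if }a^TK[X]a>0,\text{ then }f_a=\sum_ja_jK(\cdot,x_j)\text{ has no zeros.}\tag{7}$$
Indeed, fix $y$ and consider the form of $K$ on a set of at least two points containing $X\cup\{y\}$. It is negative definite on the orthogonal complement of $a$ with respect to this form. The coordinate vector $e_y$ has value $K(y,y)\ge0$, so it is not orthogonal to $a$. This says that $f_a(y)\ne0$.

Now suppose that $\sum a_j=0$ and $a^TK[X]a>0$. Translate so that $x_1=0$. There is $\delta>0$ such that (7) applies to $a-\tau e_1$ for all $|\tau|\le\delta$. Hence $|f_a(y)|>\delta h(\|y\|)$ for all $y$. As $f_a$ has constant sign, we may assume that $f_a(y)>\delta h(\|y\|)$.

For $\eta>0$ put
$$F_\eta(x)=\int h(\|y-x\|)e^{-\eta\|y\|}\,dy .$$
This is finite and positive, and a change of variables gives $e^{-\eta\|x\|}\le F_\eta(x)/F_\eta(0)\le e^{\eta\|x\|}$. Integrating the inequality for $f_a$ against $e^{-\eta\|y\|}$ yields
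$$\delta\le\sum_ja_j\frac{F_\eta(x_j)}{F_\eta(0)}\longrightarrow\sum_ja_j=0\qquad(\eta\to0),$$
a contradiction.

So the Lévy–Khintchine formula applies, with $\alpha=h(0)\ge0$. If $\nu$ were zero, all the matrices would have rank at most $d+2$. Thus $h$ has the form (2). □

*Proof of Corollary 1.* By [19, 5], a continuous function of $\langle x,z\rangle$ is strictly positive definite on $S^{d-1}$, $d\ge3$, if and only if its Gegenbauer coefficients are nonnegative, summable, and positive for infinitely many indices of each parity.

This gives sufficiency when $c\ge0$. When $c\le-\sum c_j$, the matrices are positive definite on $\{\sum a_i=0\}$ and have nonpositive trace, so they are nonsingular.

For necessity, Theorem 1 leaves only the Lorentzian case to consider. Let $\bar k=\int K(x,z)\,d\sigma(z)$, which does not depend on $x$. If $\sum a_i=0$, then $\int f_a\,d\sigma=0$, so $f_a$ has a zero and (7) gives $a^TK[X]a\le0$. By approximation, $\iint K\,d\mu\,d\mu\le0$ for all signed measures $\mu$ of total mass zero. Taking $\mu=\sum a_i\delta_{x_i}-(\sum a_i)\sigma$ shows that $\bar k-K$ is positive semidefinite.

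The kernel $1+\bar k-K$ is then strictly positive definite, since a vector on which its form vanishes satisfies $\sum a_i=0$ and $K[X]a=0$. So $-k$ has the stated expansion, and $c+\sum c_j=-k(1)\le0$. □

### A.3 Proof of Theorem 3

By linear algebra, the network (3) always fits if and only if
$$K[X]a=0\ \text{ and }\ \sum_ia_i\pi(x_i)=0\text{ for all }\deg\pi<m\quad\Longrightarrow\quad a=0.\tag{8}$$
This clearly holds when $\pm h$ is strictly conditionally positive definite of order $m$. Conversely, assume (8) and put $\varphi(x)=h(\|x\|)$.

**Step 1: a kernel on a wedge.** Fix an odd $L\ge\max(m,3)$. Let $\theta$ be the polar angle in the first two coordinates, and let $\mathcal W=\{0<\theta<\pi/L\}$, an open convex set. The reflections in its two walls generate a dihedral group $\Gamma$ of order $2L$. On $\mathcal W$ define the continuous symmetric kernel
$$K^\Gamma(x,y)=\sum_{\gamma\in\Gamma}\det(\gamma)\,\varphi(x-\gamma y).$$

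Suppose $K^\Gamma[Y]a=0$. Give the distinct points $\gamma y$ the coefficients $\det(\gamma)a_y$. This vector is annihilated by $K[\Gamma Y]$. It also annihilates every polynomial $\pi$ of degree less than $L$, because $\sum_\gamma\det(\gamma)\,\pi\circ\gamma$ vanishes on $L$ distinct hyperplanes and hence is zero. By (8), $a=0$.

Theorem 1(a) now applies to $K^\Gamma$. After changing the sign of $h$ if necessary, every $K^\Gamma[Y]$ has at most one negative eigenvalue.

For real $f,f'\in C_c^\infty(\mathbb R^d)$ put $B(f,f')=\iint\varphi(x-y)f(x)f'(y)\,dx\,dy$. Call $f$ *alternating* if $f\circ\gamma=\det(\gamma)f$ for all $\gamma\in\Gamma$. For alternating functions,
$$B(f,f')=2L\iint_{\mathcal W\times\mathcal W}K^\Gamma(x,y)f(x)f'(y)\,dx\,dy .$$
Approximating by Riemann sums, we see that $B$ is not negative definite on any two-dimensional space of alternating functions.

**Step 2: positivity on radial functions.** Let $\mathcal D$ be the space of real radial functions in $C_c^\infty$. On $\mathcal D$ define
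$$B_\ell(u,v)=\int\varphi\cdot(-\Delta)^\ell(u*v).$$
Let $H_\ell(x)=\operatorname{Im}(x_1+ix_2)^\ell$. If $\ell$ is a positive multiple of $L$ and $u\in\mathcal D$, then $H_\ell(\partial)u$ is alternating. We have
$$B\bigl(H_\ell(\partial)u,H_{\ell'}(\partial)v\bigr)=(-1)^{\ell'}\int\varphi\cdot(H_\ell H_{\ell'})(\partial)(u*v).$$
Since $\varphi$ and $u*v$ are radial, we may replace $H_\ell H_{\ell'}$ by its average over rotations. That average is zero if $\ell\ne\ell'$, and is $c_\ell\|x\|^{2\ell}$ with $c_\ell>0$ if $\ell=\ell'$. So the expression equals $0$ in the first case and $c_\ell B_\ell(u,v)$ in the second.

By Step 1, at most one of $B_L,B_{2L},B_{3L},B_{4L}$ fails to be positive semidefinite. As $L$ is odd, $B_\ell$ is positive semidefinite for some odd $\ell$ and for some even $\ell$. Since $B_{\ell+2}(u,u)=B_\ell(\Delta u,\Delta u)$, the same holds for all large $\ell$. Fix $\ell$ such that $B_{\ell-1}$ and $B_\ell$ are both positive semidefinite.

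**Step 3: from radial to full positivity.** Fix $u\in\mathcal D$, and put $\Phi=\varphi*u*u$ and $F=(-\Delta)^\ell\Phi$. We first show that $F$ is bounded, which is needed because no growth condition was placed on $h$.

Let $u_t=\cos(t\sqrt{-\Delta})u$ be the solution of the wave equation with initial value $u$ and zero initial velocity. By finite propagation speed, $u_t$ and $\dot u_t$ lie in $\mathcal D$. Differentiating in $t$ shows that $B_{\ell-1}(\dot u_t,\dot u_t)+B_\ell(u_t,u_t)$ is constant. Hence $B_\ell(u_t,u_t)\le B_\ell(u,u)$, and Cauchy–Schwarz gives $|B_\ell(u_t,u)|\le B_\ell(u,u)$.

Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$. Comparing Fourier transforms gives $\sigma_r*u=\int u_{r\omega_1}\,d\sigma(\omega)$. Since $F$ is radial, for $\|x\|=r$ we obtain
$$|F(x)|=|B_\ell(\sigma_r*u,u)|\le B_\ell(u,u).$$

Thus $\hat F$ is a radial tempered distribution. For $v\in\mathcal D$ we have $\int F\cdot(v*v)=B_\ell(u*v,u*v)\ge0$. By density, $\langle\hat F,\hat v^2\rangle\ge0$ for all real radial Schwartz functions $v$.

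Let $0\le\psi\in C_c^\infty$, and let $\bar\psi$ be its average over rotations. For $\eta>0$, the function $\bar\psi+\eta e^{-\|\omega\|^2}$ is the square of a real radial Schwartz function. Letting $\eta\to0$ gives $\langle\hat F,\psi\rangle=\langle\hat F,\bar\psi\rangle\ge0$. So the continuous function $F$ is positive semidefinite, and
$$F(x)=\int_{[0,\infty)}\Omega_d(t\|x\|)\,d\nu_u(t)$$
for a finite measure $\nu_u\ge0$.

**Step 4: removing the Laplacian.** We use the standard device of subtracting a Taylor polynomial [8]. For $t>0$ put
$$R_t(x)=t^{-2\ell}\int\Bigl(\cos(t\langle\omega,x\rangle)-\sum_{j<\ell}\frac{(-1)^j(t\langle\omega,x\rangle)^{2j}}{(2j)!}\Bigr)d\sigma(\omega).$$
Let $R_0$ be the limit as $t\to0$, which is a multiple of $\|x\|^{2\ell}$. Then $|R_t(x)|\le\|x\|^{2\ell}/(2\ell)!$ and $(-\Delta)^\ell R_t=\Omega_d(t\|\cdot\|)$.

The radial function $\Phi-\int R_t\,d\nu_u(t)$ is therefore annihilated by $\Delta^\ell$ as a distribution. It is real analytic by elliptic regularity. Since $\Delta\|x\|^{2j}=2j(2j+d-2)\|x\|^{2j-2}$, its Taylor series shows that it is a polynomial of degree less than $2\ell$.

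Let $a$ annihilate the polynomials of degree at most $\ell$. Polynomials in $x_i-x_j$ of degree at most $2\ell$ then contribute nothing to the quadratic form, so
$$\sum_{i,j}a_ia_j\Phi(x_i-x_j)=\int_{(0,\infty)}t^{-2\ell}\int|\hat a(t\omega)|^2\,d\sigma(\omega)\,d\nu_u(t)\ge0.$$
Letting $u$ run through an approximate identity gives $a^TK[X]a\ge0$.

**Step 5: strictness.** Suppose equality holds for such a vector $a\ne0$, viewed as a finitely supported measure. By Cauchy–Schwarz, $\varphi*a$ is annihilated by every finitely supported measure that annihilates the polynomials of degree at most $\ell$. Hence $\varphi*a$ is itself such a polynomial.

Fix $e\ne0$, and let $a'$ be the convolution of $a$ with $\max(m,\ell+1)$ copies of $\delta_e-\delta_0$. Then $a'\neq0$, $\varphi*a'=0$, and $a'$ annihilates the polynomials of degree less than $m$. This contradicts (8). So $h$ is strictly conditionally positive definite of order $\ell+1$. □

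### A.4 Proof of Theorem 4 and Corollary 2

For a signed measure $\mu$ with compact support in $\mathcal X$, write $K\mu=\int K(\cdot,z)\,d\mu(z)$. By the Hahn–Banach theorem, (A1) says that $K\mu\equiv0$ implies $\mu=0$.

**Lemma 6.** *$K$ is admissible if and only if $K\mu=0$ on $\operatorname{supp}\mu$ implies $\mu=0$.*

*Proof.* The stated property implies (A1). Applied to finitely supported measures, it shows that every $K[X]$ is nonsingular, including those of size one. Theorem 1(a) then gives (A2).

Conversely, let $K$ be admissible with $s=1$, and suppose that $\mu\ne0$ and $K\mu=0$ on $\operatorname{supp}\mu$. In the positive semidefinite case put $\tilde K=K$. In the other case choose $x_0\in\operatorname{supp}\mu$ and put
$$\tilde K(x,y)=\frac{K(x,x_0)K(y,x_0)}{K(x_0,x_0)}-K(x,y).$$
This kernel is positive semidefinite, because the pivot $K(x_0,x_0)$ accounts for the only positive eigenvalue. Also $\tilde K\mu=-K\mu$, because $K\mu(x_0)=0$.

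In both cases $\iint\tilde K\,d\mu\,d\mu=0$, so Cauchy–Schwarz gives $\tilde K\mu\equiv0$. Thus $K\mu\equiv0$, contradicting (A1). □

*Proof of (a).* If $Tv=0$ in $L^2(p)$, then the continuous function $K(v\,p)$ vanishes on $\operatorname{supp}p$, so $v=0$ by Lemma 6. The self-adjoint operator $T$ therefore has dense range, and $\mathcal A(p,\lambda)\downarrow0$ as $\lambda\downarrow0$. Proposition 1 gives consistency.

For uniformity, note that $\mathcal A(p,\lambda)$ is also the infimum over $v\in C(S)$. For continuous $v$ and $g$, the expression being minimized is weakly continuous in $p$. So $\mathcal A(\cdot,\lambda)$ is upper semicontinuous on the compact space of probability measures on $S$. By Dini's theorem it tends to zero uniformly. The other two terms in Proposition 1 are bounded uniformly in $p$.

*Proof of (b).* Lemma 6 provides $\mu$ of total variation one with $K\mu=0$ on $\operatorname{supp}\mu$. Put $p=|\mu|$, and choose a polynomial $g$ with $\int g\,d\mu=1$. Every $f$ in the stated span has $\int f\,d\mu=0$. Hence
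$$1=\int(g-f)\,d\mu\le\|g-f\|_p.$$

Let $S\subset\mathcal X$ be a compact neighborhood of $\operatorname{supp}p$. Perturb the training and test points by independent vectors $\eta\xi_i$, where $\xi_i$ has a smooth compactly supported density. For small $\eta$, the perturbed points have a smooth density supported in $S$. For fixed $n$ and $\lambda>0$, the squared prediction error is a continuous function of these $n+1$ points. By bounded convergence, the risk tends as $\eta\to0$ to the risk under $p$, which is at least one. □

*Proof of Corollary 2.* Necessity follows from Lemma 6, Theorem 2 and $h(0)\ne0$. Conversely, (A2) was verified in the proof of Theorem 2. To check (A1), suppose $K\mu\equiv0$ and put $\mu'=\mu*(\delta_e-\delta_0)$ with $e\ne0$. Then $\mu'$ has total mass zero and $\iint K\,d\mu'd\mu'=0$.

The formulas in the proof of Theorem 2, applied to $\mu'$, show that
$$t\mapsto\int|\widehat{\mu'}(t\omega)|^2\,d\sigma(\omega)=\iint\Omega_d(t\|x-y\|)\,d\mu'(x)\,d\mu'(y)$$
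vanishes on $\operatorname{supp}\nu$. The right side is entire in $t$, so it vanishes identically. Thus $\mu'=0$, and since $\mu$ has compact support, $\mu=0$. □

## B Estimation error without positive definiteness

*Proof of Proposition 1.* We begin with a variance bound. Let $(x_j,\zeta_j)$ be i.i.d. with $\zeta_j$ square integrable, and put $\chi(x)=E[\zeta_1K(x,x_1)]$. If $x$ is an independent draw from $p$, or one of the $x_i$, then
$$E\Bigl|\frac1n\sum_j\zeta_jK(x,x_j)-\chi(x)\Bigr|^2\le\frac{4\kappa^2E\zeta_1^2}n.\tag{9}$$
The independent case is immediate. For $x=x_i$, condition on $(x_i,\zeta_i)$. The terms $\zeta_jK(x,x_j)-\chi(x)$ with $j\ne i$ are then independent and centered, with second moment at most $\kappa^2E\zeta_1^2$. The term $j=i$ has unconditional second moment at most $4\kappa^2E\zeta_1^2$. This gives (9).

Let $w^*$ attain $\mathcal A(p,\lambda)$, and put $f^*=Tw^*$. The normal equation $\lambda w^*=T(g-f^*)$ defines $w^*$ as a continuous function. Comparing with $v=0$ gives
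$$\|w^*\|_p^2\le M^2/\lambda,\qquad E(y-f^*(x))^2\le M^2.$$

Let $T_n=\frac1n[K(x_i,x_j)]$, and equip $\mathbb R^n$ with the norm $\|a\|_n^2=\frac1n\sum a_i^2$. Write $\mathbf w^*$ and $\mathbf f^*$ for the vectors of values at the sample points. The trained weights satisfy $(T_n^2+\lambda)w=T_n\mathbf y$. Therefore
$$(T_n^2+\lambda)(w-\mathbf w^*)=T_ne_1+e_2,$$
where $e_1=\mathbf f^*-T_n\mathbf w^*$ and $e_2=T_n(\mathbf y-\mathbf f^*)-\lambda\mathbf w^*$.

Applying (9) with $\zeta=w^*(x)$ and with $\zeta=y-f^*(x)$ gives
$$(E\|e_1\|_n^2)^{1/2}\le\frac{2\kappa M}{\sqrt{\lambda n}},\qquad(E\|e_2\|_n^2)^{1/2}\le\frac{2\kappa M}{\sqrt n}.$$
Since $T_n$ is symmetric, $\|(T_n^2+\lambda)^{-1}T_n\|\le1/(2\sqrt\lambda)$ and $\|(T_n^2+\lambda)^{-1}\|\le1/\lambda$. Hence
$$(E\|w-\mathbf w^*\|_n^2)^{1/2}\le\frac{3\kappa M}{\lambda\sqrt n}.$$

Finally, for $x\in\operatorname{supp}p$,
$$|f_{n,\lambda}(x)-f^*(x)|\le\kappa\|w-\mathbf w^*\|_n+\Bigl|\frac1n\sum_jw^*(x_j)K(x,x_j)-f^*(x)\Bigr| .$$
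One more application of (9), together with $\|f^*-g\|_p^2\le\mathcal A(p,\lambda)$, completes the proof. □
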